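\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\fav}{f_{\text{av}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Stability of Nonlinear Dynamics with Arbitrary Time Variation:\\ Random Clock Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability criteria for slow-fast systems bound the total variation of the slow input. We determine when this bound can be dropped by reading that input through a random clock whose speed is bounded above and below. The system is nonlinear, has a common equilibrium, and its fast input has a general average. For each ball of initial states and each confidence level, we ask for one clock that gives exponential stability for every measurable input with values in a given compact set, the input being chosen without knowledge of the clock's realization. We prove that such clocks exist if and only if every convex combination of the frozen average systems is globally asymptotically stable with a Hurwitz linearization. The clock is explicit and measures neither the state nor the input. Without a fast input, it can be implemented as a scalar gain. For linear systems with a smooth parameter-dependent quadratic Lyapunov function, a clock with speed ratio $K$ attains the frozen decay rate almost surely, up to a loss $O(1/\ln K)$. A three-dimensional switched system with two modes shows that no open-loop clock improves this order in general.
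\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the time-varying dynamics
\begin{equation}\label{eq:sys}
\dot x(t)=f\big(x(t),u_s(\theta(t)),u_f(t/\e)\big),
\end{equation}
with state $x\in\RR^n$, inputs $u_s$ and $u_f$, and a small parameter $\e>0$. The increasing function $\theta$, called the \emph{clock}, sets the pace at which $u_s$ is read. For $\theta(t)=t$, this is the slow-fast model of \citet{TLS26}, which continues the work of \citet{PA02} and \citet{LS24}. There, $u_f$ is averaged out, the average system is assumed stable for each frozen value of $u_s$, and a bound on the total variation of $u_s$ gives semi-global exponential stability.

Some restriction on $u_s$ is needed in that setting, because a variation that is neither slow nor fast can resonate with the dynamics. The known ways of excluding this, some of which are listed in Table~\ref{tab}, are of three kinds:
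\begin{itemize}
\item \emph{Restricting the signal.} One imposes an average dwell time \citep{HM99} or a total variation bound \citep{Gao18,TLS26}. A growing gain relaxes the dwell-time condition without removing it \citep{OEP23}.
\item \emph{Restricting the system.} Stability under arbitrary switching amounts to a common Lyapunov function. Stability of all convex combinations of the modes is necessary for it, but not sufficient \citep{Lib03,Sho07}.
\item \emph{Assuming a law for the signal.} Random switching is usually more benign than the worst case \citep{CL07,CMMS21}. However, Markov switching at an intermediate rate can still destabilize two matrices whose convex combinations are all Hurwitz \citep[Example~3.1]{LMR14}.
\end{itemize}

\begin{table}[t]
\centering
\caption{Stability results that need no common Lyapunov function.\label{tab}}
\resizebox{\textwidth}{!}{\renewcommand{\arraystretch}{1.3}
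\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Work}&\textbf{Restriction on the signal}&\textbf{Clock or gain}&\textbf{Stability type}\\\hline\hline
\citet{HM99}&average dwell time&constant&global, exponential\\\hline
\citet{LMR14}&Markov, with low or high rate&constant&almost sure (linear)\\\hline
\citet{Gao18}&total variation&constant&global, exponential (linear)\\\hline
\citet{OEP23}&blow-up average dwell time&deterministic, unbounded&prescribed-time\\\hline
\citet{TLS26}&total variation of $u_s$&constant&semi-global, exponential\\\hline
This work&\begin{tabular}{c}$u_s$ measurable, chosen without\\seeing the clock's realization\end{tabular}&random, bounded&\begin{tabular}{c}semi-global, exponential, with high\\probability; almost sure (linear)\end{tabular}\\\hline
\end{tabular}}
\end{table}

This work leaves the variation of $u_s$ unrestricted and puts the randomness in the clock. The signal may be chosen with full knowledge of the system and of the law of the clock, but not of its realization. In the common equilibrium case, stability of all convex combinations then becomes \emph{necessary and sufficient} for semi-global exponential stability with high probability (Theorem~\ref{th:main}). In this sense, the gap between the classical necessary condition and stability under arbitrary switching is entirely a matter of timing. When the pace of the signal cannot be changed but the vector field is multiplied by a gain, such as a feedback gain or a learning rate, one can randomize the gain instead (Corollary~\ref{cor:gain}). For linear systems, we also find the optimal order of the trade-off between the range of speeds and the decay rate (Theorems~\ref{th:rate} and~\ref{th:lower}).

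Several ideas come from elsewhere. A bounded sequence looks nearly stationary on a window of random position and random scale. This observation is due to \citet{Dru13}, and \citet{QV19} proved the matching lower bound for the associated prediction problem. Lemma~\ref{lem:freeze} is a version of it, proved by the standard Littlewood--Paley computation \citep{Ste70}. Our gain is a truncation of the blow-up gain of prescribed-time control \citep{SWHK17}, with the terminal time drawn at random. The equivalence in Theorem~\ref{th:main} has an analogue in information theory, where random coding reduces an arbitrarily varying channel to its convex hull \citep{BBT60}. Unlike stabilization by noise \citep{ACW83}, a clock adds no new direction of motion.

\emph{Notations:} We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\langle\cdot,\cdot\rangle$ for the associated inner product, and $\|\cdot\|$ for the induced matrix norm. Let $\ln^+:=\max\{\ln,0\}$. The circle $\TT:=\RR/3\mathbb{Z}$ carries the uniform probability measure. A function $F$ on $\TT$ has Fourier coefficients $\hat F_\xi:=\int_\TT F(\Theta)e^{-i\xi\Theta}d\Theta$, $\xi\in\frac{2\pi}{3}\mathbb{Z}$.

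\section{Main Results}
We work with a common equilibrium at the origin.

\begin{assumption}[System~\eqref{eq:sys}]\label{ass:f}
The inputs take values in compact sets $U_s\subset\RR^m$ and $U_f\subset\RR^l$. The maps $f$ and $\frac{\partial f}{\partial x}$ are continuous on $\RR^n\times U_s\times U_f$, and $f(0,\cdot,\cdot)=0$.
\end{assumption}

\begin{assumption}[Fast input]\label{ass:fast}
The input $u_f$ is a fixed Borel function. For each $(x,u)\in\RR^n\times U_s$, the limit
\begin{equation}\label{eq:av}
\fav(x,u):=\lim_{T\to+\infty}\frac1T\int_t^{t+T}f(x,u,u_f(s))ds
\end{equation}
exists uniformly in $t\ge0$.
\end{assumption}

Assumption~\ref{ass:fast} holds trivially if $f$ does not depend on $u_f$. This case includes switched systems, for which $U_s$ is the set of modes.

\begin{remark}\label{rem:reg}
The finite averages in~\eqref{eq:av} and their $x$-derivatives are uniformly bounded and equicontinuous on compact sets. By the Arzel\`a--Ascoli theorem, $\fav$ and $\frac{\partial\fav}{\partial x}$ therefore exist and are continuous. Moreover, both the averages and their $x$-derivatives converge uniformly in $t$ and on compact sets.
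\end{remark}

A \emph{signal} is any deterministic Borel function $u_s:[0,+\infty)\to U_s$. We keep the subscript, although $u_s$ need not be slow. Let $\cP$ be the weakly compact set of Borel probability measures on $U_s$. The convex combinations, or \emph{mixtures}, of the frozen average systems are
\begin{equation}\label{eq:mix}
\dot x=f_\nu(x):=\int_{U_s}\fav(x,u)\nu(du),\qquad\nu\in\cP.
\end{equation}
Their linearizations $A_\nu:=\frac{\partial f_\nu}{\partial x}(0)$ form a compact convex set $\cA$. The \emph{frozen decay rate} is
\[
\lambda^\star:=-\max\{\operatorname{Re}z:\ z\text{ is an eigenvalue of some }A\in\cA\}.
\]

\begin{definition}[Clock]\label{def:clock}
A \emph{clock} with \emph{speed ratio} $K\ge1$ is a random Lipschitz function $\theta$ with $\theta(0)=0$ and $\omega\le\dot\theta\le K\omega$ almost everywhere, for some constant $\omega>0$. It is open-loop: its law depends neither on the signal nor on the state.
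\end{definition}

The class of signals is invariant under rescaling of time, so $\omega$ can be chosen freely and only $K$ matters. All our positive results use the following family.

\begin{definition}[Braking clock]\label{def:brake}
Let $r,T>0$, $S\ge0$, and $\bar T:=T+2/r$. For $k=0,1,\ldots$, draw $\Theta_k$ uniformly in $[2,3]$ and $\tau_k$ uniformly in $[0,S]$, all independently. Set $s_k:=k\bar T+1/r$ and
\begin{equation}\label{eq:brake}
\theta(k\bar T):=3k,\qquad\theta(s_k+t):=3k+\Theta_k-e^{-r(\tau_k+t)},\quad0\le t\le T,
\end{equation}
and interpolate linearly in between. We call $[k\bar T,(k+1)\bar T]$ the $k$th \emph{cycle} and $[s_k,s_k+T]$ its \emph{braking phase}.
\end{definition}

In each cycle, this clock slows down exponentially toward a random target and then catches up. Its speed lies in $[re^{-r(S+T)},3r]$, so $K=3e^{r(S+T)}$. We can now state the characterization.

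\begin{theorem}[Stability of system~\eqref{eq:sys}]\label{th:main}
Under Assumptions~\ref{ass:f} and~\ref{ass:fast}, the following are equivalent.
\begin{itemize}
\item[(a)] The origin is globally asymptotically stable for every mixture~\eqref{eq:mix}, and $\lambda^\star>0$.
\item[(b)] For every $R>0$ and $\eta\in(0,1)$, there exist a clock and $\e^\star,\rho,\lambda>0$ with the following property. For every $\e\in(0,\e^\star)$ and every signal $u_s$, on an event of probability at least $1-\eta$, all solutions to~\eqref{eq:sys} with $|x(0)|\le R$ satisfy
\begin{equation}\label{eq:stab}
|x(t)|\le\rho e^{-\lambda t}|x(0)|,\qquad\forall t\ge0.
\end{equation}
\end{itemize}
If (a) holds, then (b) holds with a braking clock for any prescribed $\lambda\in(0,\lambda^\star)$. Moreover, there is $\gamma>0$, independent of $\e$ and $u_s$, such that on the same event~\eqref{eq:stab} holds for all absolutely continuous $x$ with $|x(0)|\le R$ and
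\begin{equation}\label{eq:pert}
\big|\dot x(t)-f\big(x(t),u_s(\theta(t)),u_f(t/\e)\big)\big|\le\gamma|x(t)|\quad\text{almost everywhere}.
\end{equation}
\end{theorem}

\begin{remark}
Suppose that $U_s$ is convex and $\fav$ is affine in $u$. The mixtures are then the frozen average systems themselves, so the Lyapunov hypothesis of \citet[Assumption~4]{TLS26} implies (a). In this case, Theorem~\ref{th:main} gives their estimate, with high probability, without their total variation bound or any regularity of $u_s$. Randomness is essential. If $\theta$ is deterministic, then $u_s\circ\theta$ ranges over all signals, and (b) becomes stability under arbitrary switching, which (a) does not imply (see Section~\ref{sec:ex}).
\end{remark}

Changing the time variable turns the clock into a gain.

\begin{corollary}[Random gain]\label{cor:gain}
Suppose that $f$ does not depend on $u_f$, and that Assumption~\ref{ass:f} and (a) hold. For all $R,D,\mu>0$ and $\eta\in(0,1)$, there exist $\rho>0$ and an open-loop random gain $\kappa$, with values in a fixed compact subset of $(0,+\infty)$, with the following property. For every signal $u_s$, with probability at least $1-\eta$, all solutions to
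\begin{equation}\label{eq:gain}
\frac{dz}{ds}=d(s,z)+\kappa(s)f(z,u_s(s)),\qquad|d(s,z)|\le D|z|,\quad|z(0)|\le R,
\end{equation}
satisfy $|z(s)|\le\rho e^{-\mu s}|z(0)|$ for all $s\ge0$.
\end{corollary}

Next, we ask how large $K$ has to be. We answer this for linear dynamics
\begin{equation}\label{eq:lin}
\dot x(t)=A\big(u_s(\theta(t))\big)x(t),
\end{equation}
where $A(\cdot)$ is continuous, so that $\cA$ is the convex hull of $A(U_s)$. Let $\Phi(t)$ be the transition matrix from time $0$, and let $\chi:=\limsup_{t\to+\infty}\frac1t\ln\|\Phi(t)\|$ be the Lyapunov exponent.

\begin{assumption}[Frozen Lyapunov function]\label{ass:P}
There exist $\lambda\in\RR$ and a $C^2$ map $P$ from a neighborhood of $\cA$ to the symmetric positive definite matrices such that
\[
A^\top P(A)+P(A)A\le-2\lambda P(A),\qquad\forall A\in\cA.
\]
\end{assumption}

This assumption holds for every $\lambda<\lambda^\star$, with
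\begin{equation}\label{eq:P}
P(A)=\int_0^{+\infty}e^{2\lambda t}e^{A^\top t}e^{At}dt.
\end{equation}

\begin{theorem}[Achievable rate]\label{th:rate}
Consider system~\eqref{eq:lin} under Assumption~\ref{ass:P}. There is $C>0$, depending only on $\cA$, $P$, and $\lambda$, such that for every $K\ge9$ some braking clock with speed ratio $K$ gives, for every signal,
\[
\chi\le-\lambda+\frac{C}{\ln K}\qquad\text{almost surely}.
\]
\end{theorem}

In particular, if all matrices in $\cA$ are Hurwitz, then a single clock gives almost sure global exponential convergence for every signal.

\begin{theorem}[Optimality]\label{th:lower}
Let $\lambda\in\RR$, $U_s=\{-1,1\}$, and
\begin{equation}\label{eq:ex}
A(u)=-\lambda I+\begin{pmatrix}0&0&u/2\\0&0&1\\u/2&-1&-2\end{pmatrix}.
\end{equation}
Then $\lambda^\star=\lambda$, and Assumption~\ref{ass:P} holds with this $\lambda$. For every clock with speed ratio $K$, there is a piecewise constant signal for which
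\[
\EE\chi\ge-\lambda+\frac1{100\ln(4K)}.
\]
\end{theorem}

\section{Proof of Theorem~\ref{th:main}}
Sufficiency takes three steps: (1) show that a braking phase makes any signal look like a constant mixture, (2) deduce that most cycles contract the state, and (3) combine the cycles. We then prove necessity and Corollary~\ref{cor:gain}.

\subsection{Freezing an Arbitrary Signal}
Consider a braking clock. Let $w_k(t):=u_s(\theta(s_k+t))$ for $t\in[0,T]$. Let $\nu_k\in\cP$ be the image under $u_s(3k+\cdot)$ of the uniform distribution on $[\Theta_k-e^{-r\tau_k},\Theta_k]$.

\begin{lemma}\label{lem:freeze}
Fix $r,T>0$ and a bounded equicontinuous family $\cH$ of maps $[0,T]\times U_s\times U_f\to\RR^n$. For a deterministic Borel function $\zeta:[0,T]\to U_f$, let
\[
\Delta_k:=\sup_{h\in\cH}\,\sup_{t\in[0,T]}\left|\int_0^t\Big(h(s,w_k(s),\zeta(s))-\int_{U_s}h(s,u,\zeta(s))\nu_k(du)\Big)ds\right|.
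\]
Then $\EE\Delta_k\to0$ as $S\to+\infty$, uniformly in $k$, $u_s$, and $\zeta$.
\end{lemma}

\begin{proof}
Take a Borel set $E\subset U_s$ and a bounded deterministic Borel function $g:[0,T]\to\RR^n$. Let $F$ be the $3$-periodic function equal to $\one_E(u_s(3k+\cdot))$ on $[0,3)$. The substitution $y=e^{-rt}$ gives
\[
J:=\int_0^Tg(t)\big(\one_E(w_k(t))-\nu_k(E)\big)dt=\int_0^1N(y)F(\Theta_k-e^{-r\tau_k}y)dy,
\]
where
\[
N(y):=\frac{g(-r^{-1}\ln y)}{ry}\one_{[e^{-rT},1]}(y)-\int_0^Tg(t)dt.
\]
We have $\int_0^1N=0$ and $|N|\le c:=(e^{rT}/r+T)\sup|g|$. Hence $\hat N(\sigma):=\int_0^1N(y)e^{-i\sigma y}dy$ satisfies $|\hat N(\sigma)|\le c|\sigma|$. Also, $|\hat N|$ is even and $\int_0^{+\infty}|\hat N|^2\le\pi c^2$ by Plancherel's theorem.

As a function of $\Theta_k\in\TT$, $J$ has Fourier coefficients $\hat N(\xi e^{-r\tau_k})\hat F_\xi$. The density of $\Theta_k$ on $\TT$ is at most $3$, and $\sum_\xi|\hat F_\xi|^2\le1$. Therefore
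\begin{equation}\label{eq:LP}
\EE|J|^2\le\frac3S\sum_\xi|\hat F_\xi|^2\int_0^S|\hat N(\xi e^{-r\tau})|^2d\tau\le\frac3{rS}\int_0^{+\infty}|\hat N(\sigma)|^2\frac{d\sigma}\sigma\le\frac{11c^2}{rS}.
\end{equation}

Now fix $\delta>0$. Choose finite $\delta$-nets of $\cH$ (in the supremum norm) and of $[0,T]$. Choose a finite Borel partition $(E_i)$ of $U_s$ and points $u_i\in E_i$ such that replacing $u\in E_i$ by $u_i$ changes each $h\in\cH$ by at most $\delta$. Then $\Delta_k$ is at most a constant multiple of $\delta$ plus a finite sum of terms $|J|$. These terms have $E=E_i$ and $g(s)=\one_{[0,t]}(s)h(s,u_i,\zeta(s))$, with $h$ and $t$ in the nets. The constant depends only on $T$ and $\cH$, and the number of terms only on $T$, $\cH$, and $\delta$. Apply~\eqref{eq:LP}, let $S\to+\infty$, and then let $\delta\to0$.
\end{proof}

\subsection{Contraction over One Cycle}
Assume (a). Fix $R$, $\eta$, and rates $0<\lambda<\lambda_1<\lambda_2<\lambda^\star$. Let $\varphi_\nu$ be the flow of~\eqref{eq:mix}. There is $\rho_0\ge1$ such that
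\begin{equation}\label{eq:unif}
|\varphi_\nu(t,x_0)|\le\rho_0e^{-\lambda_2t}|x_0|,\qquad\forall\nu\in\cP,\ |x_0|\le2R,\ t\ge0.
\end{equation}
Indeed, $f_\nu(x)-A_\nu x=o(|x|)$ uniformly in $\nu$. The function $x^\top P(A_\nu)x$, with $P$ from~\eqref{eq:P} for a rate in $(\lambda_2,\lambda^\star)$, thus gives such an estimate on a small open ball independent of $\nu$. Every trajectory enters this ball. By continuous dependence and compactness of $\cP\times\{|x_0|\le2R\}$, the entry times and the trajectories up to entry are uniformly bounded. Since $|f_\nu(x)|/|x|$ is bounded on bounded sets, \eqref{eq:unif} follows.

Let $\mathcal B$ be the closed ball of radius $5\rho_0R$. Take $L\ge\lambda^\star$ such that $\|\frac{\partial f}{\partial x}\|\le L-1$ on $\mathcal B\times U_s\times U_f$. Then choose $r$, $T$, and $\gamma\in(0,1]$, in this order, so that
\begin{equation}\label{eq:choice}
e^{2L/r}\le2,\qquad4\rho_0e^{-\lambda_2T}\le e^{-\lambda_1\bar T},\qquad(2+\rho_0T)\gamma e^{LT}\le e^{-\lambda_2T}.
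\end{equation}
Every solution to~\eqref{eq:pert} satisfies $|\dot x|\le L|x|$ while it stays in $\mathcal B$.

Let $\cH$ consist of the maps $(s,u,u')\mapsto f(z(s),u,u')/|x_0|$, where $z=\varphi_\nu(\cdot,x_0)$, $\nu\in\cP$, and $0<|x_0|\le2R$. Write
\[
f(x,u,u')=G(x,u,u')x,\qquad G(x,u,u'):=\int_0^1\frac{\partial f}{\partial x}(\sigma x,u,u')d\sigma.
\]
The map $G$ is continuous. By~\eqref{eq:unif}, the functions $z$ and $z/|x_0|$ are uniformly bounded and uniformly Lipschitz. So $\cH$ is bounded and equicontinuous.

There is also $\e^\star>0$ such that, for all $\e<\e^\star$, $t_0\ge0$, $t\in[0,T]$, $u\in U_s$, and all such $z$,
\begin{equation}\label{eq:fastav}
\left|\int_0^t\Big(f\big(z(s),u,u_f((t_0+s)/\e)\big)-\fav(z(s),u)\Big)ds\right|\le\gamma|x_0|.
\end{equation}
To see this, divide by $|x_0|$ and freeze $z$ and $z/|x_0|$ on the cells of a partition of $[0,T]$. The freezing error and the contribution of the last incomplete cell are uniformly small if the partition is fine. On each complete cell, the average of $G$ converges uniformly as $\e\to0$, by Remark~\ref{rem:reg}.

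Fix $\e<\e^\star$ and a signal. Define $\Delta_k$ with this $\cH$ and with $\zeta(s):=u_f((s_k+s)/\e)$, which is deterministic. Call cycle $k$ \emph{good} if $\Delta_k\le\gamma$, and \emph{bad} otherwise.

Let cycle $k$ be good, and let $x$ satisfy~\eqref{eq:pert} with $|x(k\bar T)|\le R$. Then $x_0:=x(s_k)$ has $|x_0|\le2R$. We may assume $x_0\ne0$, since a solution at the origin stays there. Put $z:=\varphi_{\nu_k}(\cdot,x_0)$. The bound $\Delta_k\le\gamma$ and~\eqref{eq:fastav}, integrated against $\nu_k$, give
\[
\left|\int_0^t\big(f(z,w_k,\zeta)-f_{\nu_k}(z)\big)ds\right|\le2\gamma|x_0|,\qquad t\in[0,T].
\]
As long as $x$ stays in $\mathcal B$, it follows that
\[
|x(s_k+t)-z(t)|\le L\int_0^t|x(s_k+s)-z(s)|ds+(2+\rho_0T)\gamma|x_0|.
\]
By Gronwall's inequality and~\eqref{eq:choice}, the left side is at most $e^{-\lambda_2T}|x_0|$. Thus $|x(s_k+t)|\le2\rho_0e^{-\lambda_2t}|x_0|$. The two remaining parts of the cycle together multiply $|x|$ by at most $2$. Hence $x$ never reaches the boundary of $\mathcal B$, and
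\begin{equation}\label{eq:good}
|x(t)|\le4\rho_0|x(k\bar T)|\ \text{ on the cycle},\qquad|x((k+1)\bar T)|\le e^{-\lambda_1\bar T}|x(k\bar T)|.
\end{equation}
On any cycle, good or bad, we have
\begin{equation}\label{eq:bad}
|x(k\bar T)|\le Re^{-L\bar T}\quad\Longrightarrow\quad|x(t)|\le e^{L\bar T}|x(k\bar T)|\ \text{ on the cycle}.
\end{equation}

\subsection{Stability over All Cycles}
Choose $\beta\in(0,1)$ with $2L\beta\le\lambda_1-\lambda$ and $\lambda(1/\beta-1)\ge L$. Let $b_k$ be the number of bad cycles among $0,\ldots,k-1$, and let $\mathcal G$ be the event that $b_k\le\beta k$ for all $k$. On $\mathcal G$, for $|x(0)|\le R$, we claim that
\begin{equation}\label{eq:ind}
|x(k\bar T)|\le e^{(-\lambda_1k+2Lb_k)\bar T}|x(0)|\le e^{-\lambda k\bar T}|x(0)|.
\end{equation}
The second inequality follows from the choice of $\beta$. The first is proved by induction. If cycle $k$ is good, use~\eqref{eq:good}. If it is bad, then $1\le b_{k+1}\le\beta(k+1)$, so $\lambda k\ge L$. Then~\eqref{eq:ind} allows us to use~\eqref{eq:bad}, and $L\le-\lambda_1+2L$ completes the step. This proves~\eqref{eq:stab} on $\mathcal G$, with $\rho:=e^{\lambda\bar T}\max\{4\rho_0,e^{L\bar T}\}$.

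It remains to choose $S$. Let $\Lambda:=2/\eta$ and take $p>0$ with $(1+p\Lambda)^{1/\beta}\le2$. By Lemma~\ref{lem:freeze} and Markov's inequality, there is $S$, independent of $\e$ and $u_s$, for which each cycle is bad with probability at most $p$, conditionally on the earlier cycles. Then
\[
M_k:=\Lambda^{b_k}(1+p\Lambda)^{-k}
\]
is a nonnegative supermartingale with $M_0=1$. If $b_k>\beta k$, then $M_k\ge(\Lambda/2)^{b_k}\ge1/\eta$. By the maximal inequality for nonnegative supermartingales, this happens for some $k$ with probability at most $\eta$. This proves (b) and the additional claims of the theorem.

\subsection{Necessity}
Assume (b). Fix $\nu\in\cP$, $R>0$, and $|x_0|\le R$. Take the clock and the constants given by (b) for $\eta=1/2$, and fix $\e<\e^\star$. Let $q$ be a $1$-periodic Borel function whose values over one period have distribution $\nu$, and consider the signals $u_s^j(s):=q(js)$.

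Each $u_s^j$ gives~\eqref{eq:stab} on an event of probability at least $1/2$. Hence some realization $\theta$ belongs to infinitely many of these events. The corresponding solutions from $x_0$ are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a function $x^\e$ that satisfies~\eqref{eq:stab}.

For every Borel set $E$, the functions $\one_E(q(j\,\cdot))$ converge weak-$*$ to the constant $\nu(E)$. Since $\theta$ is bi-Lipschitz, so do the functions $\one_E(u_s^j\circ\theta)$. Approximating $f$ by functions that are piecewise constant in $u$, we can pass to the limit in the integral equation and obtain
\[
\dot x^\e(t)=\int_{U_s}f\big(x^\e(t),u,u_f(t/\e)\big)\nu(du).
\]
Now let $\e\to0$. A subsequence of $x^\e$ converges locally uniformly. By the freezing argument used for~\eqref{eq:fastav}, the limit is $\varphi_\nu(\cdot,x_0)$, which therefore satisfies~\eqref{eq:stab}. Since $R$ is arbitrary, the mixture is globally asymptotically stable. Letting $x_0\to0$ gives $\|e^{A_\nu t}\|\le\rho e^{-\lambda t}$ for all $\nu$, so $\lambda^\star\ge\lambda>0$. This completes the proof of Theorem~\ref{th:main}. \qed

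\subsection{From the Clock to a Gain}
To prove Corollary~\ref{cor:gain}, take a braking clock and $\rho,\lambda,\gamma$ from Theorem~\ref{th:main}. Choose $c>0$ with $3rc\le\min\{\gamma/D,\lambda/\mu\}$, and define
\[
\kappa(c\theta(t)):=\frac1{c\dot\theta(t)},
\]
where $\dot\theta$ is the right derivative. If $z$ solves~\eqref{eq:gain}, then $x(t):=z(c\theta(t))$ satisfies~\eqref{eq:pert} for the signal $u_s(c\,\cdot)$, because $c\dot\theta D\le\gamma$. For $s=c\theta(t)$ we have $\lambda t\ge\lambda s/(3rc)\ge\mu s$, so~\eqref{eq:stab} gives the claim. \qed

\begin{remark}
The sufficiency proof uses only bounds that are conditional on the earlier cycles. It therefore still applies if the restriction of $u_s$ to $[3k,3k+3)$ depends measurably on the draws of cycles $0,\ldots,k-1$. In Corollary~\ref{cor:gain}, a cycle lasts $3c$, and $c$ can be taken arbitrarily small. So the switching may even observe the gain, with any positive delay fixed in advance.
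\end{remark}

\section{Proof of Theorem~\ref{th:rate}}
Estimate~\eqref{eq:LP} only gives errors of order $(\ln K)^{-1/2}$ on a fixed window. To do better, we show that the errors cancel on average over the target, so that a braking phase of \emph{any} length costs a bounded amount. Let $L:=1+\max_{A\in\cA}\|A+\lambda I\|$ and $r:=8L$.

\begin{lemma}\label{lem:cost}
Under Assumption~\ref{ass:P}, there is $C_0$ such that, for every Borel function $F:\TT\to\cA$, the solution to
\[
\partial_tX(t,\Theta)=F(\Theta-e^{-rt})X(t,\Theta),\qquad X(0,\Theta)=I,
\]
satisfies $\int_\TT\ln^+\big(e^{\lambda T}\|X(T,\Theta)\|\big)d\Theta\le C_0$ for all $T\ge0$.
\end{lemma}

To prove the lemma, replace each $A\in\cA$ by $\diag(0,A+\lambda I)$, $P(A)$ by $\diag(1,P(A))$, and $X$ by $\diag(1,e^{\lambda t}X)$. We may then assume that $\lambda=0$ and $\|A\|\le L$ on $\cA$, and it suffices to bound $\int_\TT\ln|X(T,\Theta)|d\Theta$ from above. The constants $C_i$ below depend only on $\cA$, $P$, and $\lambda$.

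\subsection{Lyapunov Function along a Moving Average}
Define
\[
a(t,\Theta):=F(\Theta-e^{-rt}),\qquad v(t,\Theta):=e^{rt}\int_0^{e^{-rt}}F(\Theta-y)dy.
\]
Then $v\in\cA$ by convexity, and for almost all $t$,
\begin{equation}\label{eq:v}
\partial_tv=r(v-a).
\end{equation}
Let $W:=\frac12\ln\tr(X^\top P(v)X)$, so that $W-\ln|X|$ is bounded. Writing $a=v+(a-v)$ and using Assumption~\ref{ass:P} and~\eqref{eq:v}, we get
\begin{equation}\label{eq:W}
\partial_tW\le\langle B,a-v\rangle,
\end{equation}
where the matrix $B$ is defined by
\[
\langle B,E\rangle:=\frac{\tr\big(X^\top\big(P(v)E-\frac r2DP(v)[E]\big)X\big)}{\tr(X^\top P(v)X)}\qquad\text{for all matrices }E.
\]
Since $P$ is $C^2$, $B$ is a Lipschitz function of $(X/|X|,v)$.

We estimate the mean of the right side of~\eqref{eq:W} by duality between the Sobolev seminorms of orders $\pm\frac12$ on $\TT$. Set $[g]_\pm^2:=\sum_{\xi\ne0}|\xi|^{\pm1}|\hat g_\xi|^2$. Parseval's identity and $\int_\RR|e^{i\xi y}-1|^2y^{-2}dy=2\pi|\xi|$ give the classical formula
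\begin{equation}\label{eq:half}
[g]_+^2=\frac1{2\pi}\int_\RR\int_\TT\frac{|g(\Theta+y)-g(\Theta)|^2}{y^2}d\Theta\,dy.
\end{equation}
Define
\[
p(t):=e^{-rt/2}[v(t,\cdot)]_+,\qquad q(t):=e^{rt/2}[(a-v)(t,\cdot)]_-.
\]
Put $\sigma:=\xi e^{-rt}$ and $\phi(\sigma):=\int_0^1e^{-i\sigma y}dy$. The Fourier coefficients of $a$ and $v$ are $e^{-i\sigma}\hat F_\xi$ and $\phi(\sigma)\hat F_\xi$. We have $|\phi(\sigma)|\le\min\{1,2/|\sigma|\}$ and $|e^{-i\sigma}-\phi(\sigma)|\le\min\{|\sigma|/2,2\}$. Hence
\[
p(t)^2\le\sum_{\xi\ne0}\min\Big\{|\sigma|,\frac4{|\sigma|}\Big\}|\hat F_\xi|^2,\qquad q(t)^2\le\sum_{\xi\ne0}\min\Big\{\frac{|\sigma|}4,\frac4{|\sigma|}\Big\}|\hat F_\xi|^2.
\]
Let $M:=\max_{A\in\cA}|A|$. Integrating each term with $|dt|=|d\sigma|/(r|\sigma|)$ gives
\begin{equation}\label{eq:pq}
p(0)^2\le2M^2,\qquad\int_0^{+\infty}p^2dt\le\frac{4M^2}r,\qquad\int_0^{+\infty}q^2dt\le\frac{2M^2}r.
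\end{equation}

\subsection{Sensitivity to the Target}
Fix $y$. Let a prime denote evaluation at $\Theta+y$, and write $\delta g:=g'-g$. With $\Psi(t,s):=X(t)X(s)^{-1}$, variation of constants gives
\[
\delta X(t)=\int_0^t\Psi(t,s)\,\delta a(s)X'(s)ds.
\]
By~\eqref{eq:v}, $\delta a=\delta v-r^{-1}\partial_s\delta v$. An integration by parts yields
\[
\delta X(t)=-\frac1r\Big[\Psi(t,s)\,\delta v(s)X'(s)\Big]_{s=0}^{s=t}+\int_0^t\Psi(t,s)\Big(\delta v-\frac{a\,\delta v-\delta v\,a'}r\Big)(s)\,X'(s)ds.
\]
For $s\le t$, we have $\|\Psi(t,s)\|\le e^{L(t-s)}$ and $|X'(s)|\le e^{L(t-s)}|X'(t)|$. Also $|\delta(X/|X|)|\le2|\delta X|/|X'|$. Since $r=8L\ge8$, it follows that
\[
\Big|\delta\frac X{|X|}(t)\Big|\le2|\delta v(t)|+2e^{2Lt}|\delta v(0)|+4\int_0^te^{2L(t-s)}|\delta v(s)|ds.
\]
By the Lipschitz property, $|\delta B(t)|$ obeys the same bound up to a constant factor. Take the norm in~\eqref{eq:half}, apply Minkowski's inequality, and multiply by $e^{-rt/2}=e^{-4Lt}$. This gives
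\[
e^{-rt/2}[B(t,\cdot)]_+\le C_1\Big(p(t)+e^{-2Lt}p(0)+\int_0^te^{-2L(t-s)}p(s)ds\Big).
\]
By Young's convolution inequality and~\eqref{eq:pq}, the right side has norm at most $C_2$ in $L^2(0,+\infty)$.

\subsection{Decay Rate}
The function $a-v$ has zero mean on $\TT$, so $\int_\TT\langle B,a-v\rangle d\Theta\le[B]_+[a-v]_-$. From~\eqref{eq:W}, the Cauchy--Schwarz inequality, and~\eqref{eq:pq},
\[
\int_\TT\big(W(T,\Theta)-W(0,\Theta)\big)d\Theta\le\int_0^Te^{-rt/2}[B(t,\cdot)]_+\,q(t)dt\le C_2M\sqrt{2/r}.
\]
Since $W(0,\cdot)$ and $W-\ln|X|$ are bounded, Lemma~\ref{lem:cost} follows.

We return to the original matrices. Take the braking clock with this $r$, with $S=0$, and with
\[
T:=\frac{\ln(K/3)}r\ge\frac{\ln K}{2r}.
\]
Let $X_k$ be the transition matrix over the $k$th braking phase, and put $Y_k:=\ln^+(e^{\lambda T}\|X_k\|)$. The $Y_k$ are independent and lie in $[0,LT]$. Apply Lemma~\ref{lem:cost} to the periodic extension of $A(u_s(3k+\cdot))$ from $[0,3)$. Since $Y_k\ge0$ and the density of $\Theta_k$ on $\TT$ is at most $3$, we get $\EE Y_k\le3C_0$.

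The rest of each cycle lasts $2/r$, and $2L/r\le1$. Therefore
\[
\ln\|\Phi(k\bar T)\|+\lambda k\bar T\le\sum_{j<k}(Y_j+1).
\]
The growth within one cycle is bounded. The strong law of large numbers for bounded independent variables thus gives, almost surely,
\[
\chi\le-\lambda+\frac{3C_0+1}{\bar T}\le-\lambda+\frac{2r(3C_0+1)}{\ln K}.
\]
This proves Theorem~\ref{th:rate}. \qed

\section{Illustration: Two-Mode Switched System}\label{sec:ex}
We now study system~\eqref{eq:ex} and prove Theorem~\ref{th:lower}. The term $-\lambda I$ only shifts all exponents, so we take $\lambda=0$ in the proof.

\subsection{Frozen Dynamics}
Here $\cA=\{A(u):|u|\le1\}$, and $A(u)$ has eigenvalues $0$ and $-1\pm u/2$. So $\lambda^\star=0$. For frozen $u$, let $p:=ux_1/2-x_2-x_3$. Then $x_1-ux_2/2$ is constant, $\dot x_3=p-x_3$, and $\dot p=u^2x_3/4-p$. The quadratic form
\[
V:=(x_1-ux_2/2)^2+x_3^2+p^2
\]
is positive definite for $|u|<2$ and is polynomial in $u$. For $|u|\le1$,
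\[
\dot V=-2x_3^2-2p^2+2(1+u^2/4)px_3\le0.
\]
So Assumption~\ref{ass:P} holds, with $u$ read from the $(1,3)$ entry of the matrix.

\subsection{Growth Caused by Intermediate Frequencies}
Let $w$ be measurable with $|w|\le1$, and let $\dot x=A(w(t))x$ with $x(0)=(1,0,0)^\top$. Consider the filter
\[
\dot z=Hz+\begin{pmatrix}0\\w\end{pmatrix},\qquad z(0)=0,\qquad H:=\begin{pmatrix}0&1\\-1&-2\end{pmatrix}.
\]
The transfer function from $w$ to $z_2$ is the band-pass $s/(s+1)^2$. We claim that
\begin{equation}\label{eq:grow}
\ln|x(t)|\ge\frac29\int_0^tz_2^2\,ds=\frac19\int_0^twz_2\,ds-\frac1{18}|z(t)|^2.
\end{equation}
The equality follows from $\frac d{dt}\frac12|z|^2=wz_2-2z_2^2$.

For the inequality, let $Q:=x_1^2-x_2^2-x_3^2$. Then $\dot Q=4x_3^2$, so $Q\ge1$, and $y:=(x_2,x_3)^\top/x_1$ satisfies $|y|<1$. Since $Q\le x_1^2$, we have $\dot Q/Q\ge4y_2^2$, and thus
\[
\ln|x(t)|\ge\tfrac12\ln Q(t)\ge2\int_0^ty_2^2\,ds.
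\]
The error $\tilde z:=z/2-y$ satisfies $\tilde z(0)=0$ and $\frac d{dt}\tilde z=H\tilde z+\frac12wy_2y$. The input of this equation has norm at most $|y_2|/2$. The second row of $(sI-H)^{-1}$ is $(-1,s)/(s+1)^2$, whose norm on the imaginary axis is at most $1$. Hence $\|z_2/2-y_2\|_{L^2(0,t)}\le\frac12\|y_2\|_{L^2(0,t)}$. So $\|z_2\|_{L^2(0,t)}\le3\|y_2\|_{L^2(0,t)}$, which proves~\eqref{eq:grow}.

\subsection{A Signal against Any Clock}
Take a clock with speed ratio $K$. After rescaling the signals, we may assume $1\le\dot\theta\le K$. Independently of the clock and of each other, draw a length $\ell$ with density $1/(\ell\ln(4K))$ on $[1,4K]$, an offset $\alpha$ uniform on $[0,1]$, and fair signs $\iota_0,\iota_1,\ldots$. Set $u_s(s):=\iota_{\lfloor\alpha+s/\ell\rfloor}$. For $\delta\ge0$, this random signal has correlation
\[
\EE[u_s(s)u_s(s+\delta)]=c(\delta):=\EE\max\{1-\delta/\ell,0\}.
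\]
The function $c$ is nonnegative, nonincreasing, and Lipschitz, and
\begin{equation}\label{eq:corr}
-c'(\delta)=\frac1{\ln(4K)}\Big(\frac1\delta-\frac1{4K}\Big)\ge\frac1{2\delta\ln(4K)},\qquad1\le\delta\le2K.
\end{equation}

Fix a realization of $\theta$, let $w:=u_s\circ\theta$, and let $\EE_u$ denote expectation over the signal. We have $z_2=\psi'*w$ with $\psi(t):=te^{-t}$. Fix $t\ge2$. The function $m(s):=c(\theta(t)-\theta(s))$ is nonnegative and nondecreasing on $[0,t]$. Integrating by parts and using $\psi\ge2e^{-2}$ on $[1,2]$, we get
\begin{align*}
\EE_u[w(t)z_2(t)]&=\int_0^t\psi'(t-s)m(s)ds=\psi(t)m(0)+\int_0^t\psi(t-s)m'(s)ds\\
&\ge2e^{-2}\big(m(t-1)-m(t-2)\big).
\end{align*}
Let $d(t):=\theta(t)-\theta(t-1)\in[1,K]$. The last difference equals $c(d(t))-c(d(t)+d(t-1))$. By~\eqref{eq:corr} and $1+b\ge2\sqrt b$,
\[
\EE_u[w(t)z_2(t)]\ge\frac{e^{-2}}{\ln(4K)}\ln\Big(1+\frac{d(t-1)}{d(t)}\Big)\ge\frac{e^{-2}}{\ln(4K)}\Big(\ln2+\frac{\ln d(t-1)-\ln d(t)}2\Big).
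\]
When we integrate in $t$, the difference of logarithms telescopes to a quantity bounded by $\ln K$. Since $z$ is bounded, \eqref{eq:grow} gives
\[
\liminf_{t\to+\infty}\frac1t\EE\ln\|\Phi(t)\|\ge\frac{\ln2}{9e^2\ln(4K)}>\frac1{100\ln(4K)},
\]
where the expectation is now over both the clock and the signal. The quantities $\frac1t\ln\|\Phi(t)\|$ are uniformly bounded, so the reverse Fatou lemma gives the same lower bound for $\EE\chi$. By Fubini's theorem, some realization of the signal satisfies the bound in Theorem~\ref{th:lower}. \qed

\subsection{Comparison of Clocks}
Take $0<\lambda<1/25$ in~\eqref{eq:ex}. All convex combinations of the two modes are then Hurwitz. Nevertheless, a single signal destabilizes the system at \emph{every} constant speed.

Let $u_s(s)=\operatorname{sign}\sin(2^{j(i)}s)$ on $[i!,(i+1)!)$, where $j(i)$ takes each integer value infinitely often. For $\theta(t)=\omega t$, choose $j$ with $2^j\omega\in[2^{-1/2},2^{1/2}]$. The first harmonic of the square wave has mean square $8/\pi^2$, and the squared gain of the filter at that frequency is at least $2/9$. Evaluating~\eqref{eq:grow} at the ends of the intervals with $j(i)=j$ gives
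\[
\chi\ge-\lambda+\frac{32}{81\pi^2}>0.
\]
So no constant speed works, even one drawn at random. No deterministic clock works either, since $u_s\circ\theta$ can be made equal to this signal.

A braking clock does work. By Theorem~\ref{th:rate}, the ratio $K=\max\{9,e^{2C/\lambda}\}$ gives $\chi<0$ almost surely for every signal, where $C$ does not depend on $\lambda$. By Theorem~\ref{th:lower}, every clock with this property has $K>\frac14e^{1/(100\lambda)}$. The logarithm of the required speed ratio is therefore of exact order $1/\lambda$ as $\lambda\to0$.

\section{Conclusion}
For systems with a common equilibrium, a random clock removes the total variation bound from slow-fast stability analysis exactly when all mixtures of the frozen average systems are globally asymptotically stable with Hurwitz linearizations. The guarantee is probabilistic, and the signal must not see the current random draws. For linear systems satisfying Assumption~\ref{ass:P}, the loss in decay rate is $O(1/\ln K)$, and this order is optimal among open-loop clocks. In the worst case, the range of speeds must thus be exponential in the inverse of the stability margin.

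The speed ratio in Theorem~\ref{th:main} comes from a compactness argument, and its best dependence on $R$ and $\eta$ remains open. Clocks that use measurements, and systems with moving equilibria, are not treated here.

\end{document}
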